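# Arbitrarily small differences in tolerance can overturn the mean-field dynamics of drunk games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a drunk game, players drift from one perception of the payoffs to another whenever cooperation exceeds a tolerance $\mu$. We let this tolerance differ between individuals in an infinite, well-mixed population of imitators. For the Drunk Prisoner, we prove that any continuous, positive tolerance density on $[0,1]$, however concentrated, removes the Hopf bifurcation: for all Harmony and Prisoner's Dilemma payoffs, cooperation converges to a level independent of the interior initial condition. For an explicit open set of Drunken Battles of Coordination with a stable interior mean-field fixed point, we prove that a sufficiently narrow truncated Gaussian distribution of tolerances leads to full cooperation almost surely, after an arbitrarily small random perturbation of the initial condition. In these games the mean-field basin of full cooperation can be arbitrarily small. We find the sharp lower threshold in the central tolerance for this effect. We also show that nearly homogeneous populations started in the basin of the interior fixed point must wait a time at least of order $1/\sigma$ to see it, where $\sigma$ is the width of the distribution.

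## I. Introduction

Cooperation can change the incentives that produced it. Models of this feedback display cycles, bistability and collapse even when each underlying game is elementary [1–3]. In the drunk games of Antonioni, Martinez-Vaquero, Mathis, Peel and Stella [1], the feedback acts on individual perceptions. Their mean-field analysis finds a Hopf bifurcation in the *Drunk Prisoner*, and their study of the *Drunken Battle of Coordination* finds a jump in the attractiveness of cooperation. Their simulations indicate that different initial perceptions can shift the bifurcation. They close by proposing games in which the rule that updates perceptions also varies between individuals.

Other forms of heterogeneity have been studied. Unequal adaptation rates can locally stabilize a coexistence point [4]. Environmental feedback has been analyzed with patches of different quality [5], with two communities [6] and with local resources [7]. Fixed differences in payoffs can produce fluctuations under imitation [8] and can invalidate aggregate descriptions [9]. Closest to one of our mechanisms is the critical mass of committed cooperators that tips a Stag Hunt [10, 11]. In those studies the committed group is prescribed. In our model it arises from the dynamics, which also set its size. We know of no earlier global analysis of drunk games with individual tolerances.

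Here we ask how far the stabilization and the gain in cooperation found in [1] can be pushed by varying a single parameter of the update rule. Both can be pushed to their limits with arbitrarily small variance. A positive tolerance density on $[0,1]$ stabilizes every Drunk Prisoner globally (Theorem 1). In an explicit family of Battles, narrow Gaussian tolerances raise the attractiveness of cooperation from arbitrarily near zero to one, provided that initial conditions carry a small random perturbation (Theorem 2).

We first recall the mean-field model (Sec. II) and then introduce individual tolerances (Sec. III). We treat the Drunk Prisoner in Sec. IV and the Battle in Sec. V. We end with possible applications (Sec. VI) and the limits of the results (Sec. VII).

## II. Drunk games

Let $G_1$ (*sober*) and $G_2$ (*drunk*) be symmetric games with $R=1$ and $P=0$. Their fear and greed are $\mathcal F_g=-S_g$ and $\mathcal G_g=T_g-1$. When a fraction $x$ cooperates, the incentive to defect is
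$$h_g(x)=(1-x)\mathcal F_g+x\mathcal G_g .$$
The signs of $(\mathcal F,\mathcal G)$ are $(-,-)$ for Harmony, $(+,+)$ for the Prisoner's Dilemma, $(-,+)$ for Snowdrift and $(+,-)$ for the Stag Hunt.

If everyone perceives $G_2$ with probability $\alpha$, the dynamics of [1] are
$$\dot x=-x(1-x)\left[(1-\alpha)h_1(x)+\alpha h_2(x)\right],\qquad \dot\alpha=\kappa\alpha(1-\alpha)(x-\mu), \tag{1}$$
with $\kappa>0$. We call $\mu$ the *tolerance*. The *attractiveness of cooperation* is the area of the set of initial conditions $(x_0,\alpha_0)$ for which $x\to1$.

## III. Individual tolerances in games

### A. The model

Imagine a pub in which everyone is served at the same rate but some sober up faster than others. Tolerances have a law $\nu$ with a continuous, positive density on $[0,1]$. We write $\Phi(p)=\nu((p,1])$. Our main example is the truncated Gaussian, with density proportional to $\exp[-(\mu-\bar\mu)^2/2\sigma^2]$.

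Among individuals of tolerance $\mu$, a fraction $c_\mu$ cooperates. Their perception is $\alpha_\mu$, and their *sobriety* is $\beta_\mu=1-\alpha_\mu$. Set $a=\mathcal F_2-\mathcal F_1$ and $b=\mathcal G_1-\mathcal G_2$. The expected payoff of a cooperator of sobriety $\beta$ exceeds that of a defector of sobriety $\beta'$ by
$$A(\beta,\beta')=-h_2(x)+a(1-x)\beta-bx\beta' .$$
In particular $A(1,1)=-h_1$ and $A(0,0)=-h_2$.

We use the infinite-population, continuous-time form of the agent-based rules in [1, Sec. V]. Individuals copy a random partner at a rate equal to that partner's payoff advantage, if it is positive. With $A_\pm=\max(\pm A,0)$ and $x=\int c_\mu\,d\nu$, this gives
$$\dot c_\mu=(1-c_\mu)U_\mu-c_\mu V_\mu,\qquad \dot\alpha_\mu=\kappa\alpha_\mu(1-\alpha_\mu)(x-\mu), \tag{2}$$
$$U_\mu=\int c_{\mu'}A(\beta_{\mu'},\beta_\mu)_+\,d\nu(\mu'),\qquad V_\mu=\int(1-c_{\mu'})A(\beta_\mu,\beta_{\mu'})_-\,d\nu(\mu').$$

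An *initial profile* is a pair $f=(\operatorname{logit}c,\operatorname{logit}\alpha)\in C([0,1])^2$. In the variables $(c,\operatorname{logit}\alpha)$ the vector field is bounded and Lipschitz for $0\le c\le1$. Solutions therefore exist uniquely for all $t\ge0$, with $0<c_\mu,\alpha_\mu<1$.

Let $u=\int\beta c\,d\nu$ and $v=\int\beta(1-c)\,d\nu$ be the masses of sober cooperators and sober defectors, and let $m=u+v$. Their drunk counterparts are $\bar u=x-u$ and $\bar v=1-x-v$. Integrating Eq. (2) gives the exact identity
$$\dot x=-x(1-x)h_2(x)+a(1-x)^2u-bx^2v. \tag{3}$$
If all individuals are identical, we recover Eq. (1). Below, $L$ denotes a positive constant that may change from line to line.

### B. Polarization of perceptions

Let $p(t)=t^{-1}\int_0^tx$, so that $t\dot p=x-p$. Then
$$\operatorname{logit}\alpha_\mu(t)=\operatorname{logit}\alpha_\mu(0)+\kappa t\,(p(t)-\mu).$$
Since the density is bounded,
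$$\int|\beta_\mu-\mathbf 1_{\mu>p}|\,d\nu=O(1/t),\qquad \int\beta(1-\beta)\,d\nu=O(1/t),\qquad m=\Phi(p)+O(1/t). \tag{4}$$
The constants depend only on $\kappa$, $\nu$ and a bound on the initial logits. Almost everyone is thus nearly sober or nearly drunk.

By Eq. (4), $z=(x,u,v)$ solves, up to errors $O(1/t)$, the *frozen system* consisting of Eq. (3) and
$$\dot u=-\dot v=-uvh_1+v\bar u\,A(0,1)_+-u\bar v\,A(1,0)_- . \tag{5}$$
The frozen system conserves $m$. We assign to each of its states the value $p=\Phi^{-1}(m)$.

Let $\Omega$ be the compact set of limit points of $z(t)$. We use two standard facts about asymptotically autonomous systems (cf. [12]).

1. If $t_n\to\infty$ and $z(t_n)$ converges, then $z(t_n+\cdot)$ converges locally uniformly to a complete frozen orbit in $\Omega$. This follows from Gronwall's inequality and compactness.
2. Suppose a continuous function $\Gamma$ has mean at most $\gamma$ under every ergodic measure of the frozen system on $\Omega\cap\{p\ge r\}$. Then $\int_s^t\Gamma(z)\le\gamma(t-s)+o(t)$, uniformly over intervals on which $p\ge r$. Otherwise, the empirical measures of offending intervals would accumulate at an invariant measure with mean greater than $\gamma$.

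## IV. Dynamics of the Drunk Prisoner

Let $G_1$ be a Harmony game and $G_2$ a Prisoner's Dilemma. Then $a>0>b$, so $A$ increases in both arguments. There is also $a_1>0$ with $-h_1,h_2\ge a_1$ on $[0,1]$.

The gap $A(1,0)=-(1-x)\mathcal F_1-x\mathcal G_2$ decreases in $x$ and vanishes at a point $\hat x\in(0,1)$. Define
$$M(x)=\frac{xh_2(x)}{a(1-x)}\quad(x\le\hat x),\qquad M(x)=1-\frac{(1-x)h_1(x)}{bx}\quad(x\ge\hat x).$$
Both expressions equal $\hat x$ at $\hat x$, and $M$ increases strictly from $0$ to $1$.

**Theorem 1.** *For every Drunk Prisoner, every $\kappa>0$, every continuous positive tolerance density on $[0,1]$ and every initial profile, $x(t)$ converges to the unique solution $x^*$ of $M(x^*)=\Phi(x^*)$. Moreover $\alpha_\mu\to1$ for $\mu<x^*$ and $\alpha_\mu\to0$ for $\mu>x^*$.*

Take, for instance, the family $S_1=T_1=s$, $S_2=-1$, $T_2=2$ of [1] with $\bar\mu=1/2$. For $s<1/2$ the mean-field solutions spiral outwards. With Gaussian tolerances, cooperation converges for every $s\in(0,1)$ and every $\sigma>0$. As $\sigma\to0$, its limit tends to $1/2$ and the limiting mean perception tends to $1/(4-2s)$. The mean-field fixed point has $\alpha=1/3$ for every $s$.

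### A. Persistence of both strategies

We first show that $\liminf u>0$ and $\liminf\bar v>0$, using an average Lyapunov function in the sense of [13].

Let $J=[\mu_0,1]$ with $\mu_0<1$, and put $n=\nu(J)$ and $C=\int_Jc\,d\nu$. Consider times at which $p\le\mu_0-\delta$, for a fixed $\delta>0$. At these times $\beta\to1$ uniformly on $J$. For $\mu\in J$ we then have
$$U_\mu\ge\max\{a_1C/2,\;a_1u-o(1)\},\qquad V_\mu\le\mathcal G_2x\bar v+o(1)\le\mathcal G_2(\bar u\bar v+u)+o(1).$$
When $C\le n/2$, it follows that
$$\frac{d}{dt}\log C\ge\frac{a_1n}4-\mathcal G_2(\bar u\bar v+u)-o(1),\qquad \dot C\ge\frac{a_1n}2u-LC-o(1).$$
Equations (3) and (5) also give $\dot{\bar u}\le Lu-a_1\bar u\bar v+o(1)$.

Set $W=\log C-K_1\bar u+K_2C$, with $K_1=\mathcal G_2/a_1$ and $K_2$ large enough to cancel the negative terms in $u$. Then
$$\dot W\ge a_1n/4-K_2LC-o(1).$$
So $W$ increases at a fixed positive rate whenever it is sufficiently negative. Also $W(t)\ge-L(1+t)$ at all times. Hence there are $K,\epsilon>0$ such that, for all large $s$,
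$$p\le\mu_0-\delta\ \text{ on }[s,t]\quad\Longrightarrow\quad C\ge\epsilon\ \text{ on }[Ks,t]. \tag{6}$$

Apply this with $\mu_0=3/4$ and $\delta=1/4$. If eventually $p\le1/2$, then $\liminf p\ge\epsilon$. Otherwise, each late stretch $[s,t]$ with $p\le1/2$ begins at $p(s)=1/2$. On such a stretch,
$$p(t)\ge\max\{s/(2t),\ \epsilon(1-Ks/t)\}\ge\min\{1/(4K),\ \epsilon/2\}.$$
Thus $\liminf p>0$.

Exchanging cooperation with defection, sober with drunk, and $\mu$ with $1-\mu$ produces another Drunk Prisoner. Therefore $\limsup p<1$. We can now apply Eq. (6) with $\mu_0-\delta>\limsup p$, which gives $\liminf u>0$. By the same symmetry, $\liminf\bar v>0$.

### B. Absence of cycles

Fix a complete frozen orbit in $\Omega$. Let $c_1=u/m$ and $c_2=\bar u/(1-m)$. The corresponding switching rates satisfy $U_1\ge U_2$ and $V_1\le V_2$, so
$$\frac{d}{dt}(c_1-c_2)\ge-(U_1+V_1)(c_1-c_2).$$
The rate $U_1\ge a_1u$ is bounded away from zero. A negative value of $c_1-c_2$ would therefore become unbounded backwards in time. Hence $c_1\ge x\ge c_2$, that is,
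$$u(1-x)\ge vx,\qquad \bar u(1-x)\le\bar vx. \tag{7}$$

For fixed $m$, use coordinates $(u,\bar v)$, so that $x=u+1-m-\bar v$. The orbit lies in a compact subset of the convex region
$$\Sigma=\{0<u\le m,\ 0<\bar v\le1-m,\ c_1\ge c_2\}.$$
It obeys Eq. (5) together with
$$\dot{\bar v}=\bar u\bar vh_2+\bar uv\,A(0,1)_--u\bar v\,A(1,0)_+ .$$

Consider a fixed point in $\Sigma$. If $A(1,0)\ge0$, then $\dot u=0$ forces $v=0$. If $A(1,0)\le0$, then $\dot{\bar v}=0$ forces $\bar u=0$. In both cases Eq. (3) gives $m=M(x)$. So $\Sigma$ contains at most one fixed point.

Multiply the vector field by $B=[x(1-x)u\bar v]^{-1}$ and take the divergence. Differentiating the ratios $v/u$ and $\bar u/\bar v$ in the $A(0,1)_\pm$ terms gives nonpositive contributions, which we discard. Almost everywhere, what remains is
$$u\bar v\operatorname{div}\big(B\dot u,B\dot{\bar v}\big)\le\frac{uh_1-\bar vh_2}{x(1-x)}+\frac{(1-x)(u\mathcal F_1+\bar u\mathcal F_2)}{x^2}-\frac{x(v\mathcal G_1+\bar v\mathcal G_2)}{(1-x)^2}.$$
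The right-hand side equals
$$\frac{u\mathcal F_1+\mathcal F_2[\bar u(1-x)-\bar vx]}{x^2}+\frac{\mathcal G_1[u(1-x)-vx]-\bar v\mathcal G_2}{(1-x)^2},$$
which is negative on $\Sigma$ by Eq. (7).

Suppose the orbit is not constant. By the Poincaré–Bendixson theorem, its closure contains a periodic orbit or a homoclinic loop. This curve encloses an invariant region in $\Sigma$. The $B$-weighted area of that region would strictly decrease under the flow, which is impossible.

Therefore $\Omega$ consists of fixed points, and $x-M^{-1}(\Phi(p))\to0$. Consequently
$$t\dot p=M^{-1}(\Phi(p))-p+o(1).$$
The function $M^{-1}(\Phi(p))-p$ is strictly decreasing and vanishes at $x^*$. Thus $p\to x^*$, and then $x\to x^*$. The limits of $\alpha_\mu$ follow from the formula for its logit. This proves Theorem 1. ∎

## V. Attractiveness of cooperation

### A. The Drunken Battle of Coordination

Now let $G_1$ be a Snowdrift game and $G_2$ a Stag Hunt. Write
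$$h_1=k_1(x-x_D),\qquad h_2=k_2(x_H-x),$$
with $k_1,k_2>0$. Here $a,b>0$ and $A(1,0)>0>A(0,1)$. The frozen system becomes
$$\dot u=-\dot v=k_1uv\,(x_D-x),$$
$$\dot x=a(1-x)^2[u-M(x)]-bx^2v=bx^2[N(x)-v]+a(1-x)^2u, \tag{8}$$
where in this section
$$M(x)=\frac{xh_2(x)}{a(1-x)},\qquad N(x)=-\frac{(1-x)h_2(x)}{bx}.$$
Both functions are strictly concave, and $M(x)<x$ on $(0,1)$. Their maximizers and maxima are
$$x_-=1-\sqrt{1-x_H},\quad m_-=\frac{k_2x_-^2}{a};\qquad x_+=\sqrt{x_H},\quad m_+=\frac{k_2(1-x_+)^2}{b}.$$
As in [10, 11], $m_-$ is a critical mass of cooperators that tips the Stag Hunt upwards. Likewise, $m_+$ is the mass of defectors needed to tip it back. We assume
$$x_-<x_D<x_H,\qquad m_-<m_+ . \tag{9}$$

For $0<\mu<x_D$, Eq. (1) has an interior fixed point at $x=\mu$, where
$$(1-\alpha)k_1(x_D-\mu)=\alpha k_2(x_H-\mu).$$
Its Jacobian has positive determinant. The trace has the sign of $\alpha k_2-(1-\alpha)k_1<0$, so the point is stable. Moreover, the strip $x<x_H$ is forward invariant. No mean-field solution that enters it reaches full cooperation.

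We perturb initial profiles by the random function
$$\zeta(\mu)=\varepsilon\sum_{j\ge0}2^{-j}\xi_j\mu^j ,$$
where the $\xi_j$ are independent and uniform on $[-1,1]^2$.

**Theorem 2.** *Assume (9), and fix $\kappa>0$ and $\bar\mu\in(0,x_D)$. For truncated Gaussian tolerances with sufficiently small $\sigma>0$:*

1. *If $\bar\mu>x_-$, then for every initial profile $f$ and every $\varepsilon>0$, the solution starting from $f+\zeta$ satisfies $x(t)\to1$ with probability one.*
2. *If $\bar\mu<x_-$, there is a nonempty open set of initial profiles for which $x(t)<x_-$ at all times.*

Apply part 1 to constant profiles. By Fubini's theorem, for almost every realization of $\zeta$, almost every $(x_0,\alpha_0)$ leads to full cooperation. In this sense the attractiveness of cooperation is one.

**Example.** For $0<\gamma\le1$, take
$$S_1=\tfrac15,\quad T_1=\tfrac95,\quad S_2=-\tfrac\gamma4,\quad T_2=1-\tfrac{3\gamma}4,\quad \bar\mu=\tfrac16,\quad\kappa=\gamma .$$
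Then $x_-=1-\sqrt3/2<\bar\mu<x_D=1/5<x_H=1/4$. Also $b<4a$, so $m_+>\gamma/(16a)>m_-$. Part 1 therefore applies.

At $\gamma=0$, every interior solution of Eq. (1) has $x\to1/5$. By continuous dependence, any given interior initial condition enters the strip $x<1/4$ once $\gamma$ is small. The mean-field attractiveness therefore tends to **zero** as $\gamma\to0$. For each $\gamma>0$, a sufficiently narrow spread of tolerances raises it to **one**.

We prove part 1 in Secs. V B–V D and part 2 in Sec. V E.

### B. Routes to full cooperation

Let $x_-<\bar\mu<x_D$. For small $\sigma$, the following hold.

- The function $\Phi-M$ has a single zero $x^*$ in $[0,x_D]$, and changes sign there from positive to negative. Also $x^*\to\bar\mu$ as $\sigma\to0$. Indeed, $0<M<1$ on $(0,x_D]$, so all zeros approach $\bar\mu$. At each of them $\Phi'\le-1/(L\sigma)$, so each is a downward crossing.
- We have $\Phi<N$ on $[x_+,1)$. There $N\ge(1-x)/L$, while the density tends uniformly to zero.
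- The number $\Phi(x_D)$ is as small as we wish.

**Lemma 1.** *If $\Omega$ contains a point with $x>x_+$ and $m<m_+$, then $x(t)\to1$.*

*Proof.* Start at a late time $s$ near that point. While $x\ge x_+$, we have $p\ge\min\{p(s),x_+\}$. Since $\Phi(x_+)<m_+$, this keeps $m<m_+$. By Eq. (8), $\dot x\ge bx^2[N(x)-m]$, which is positive at $x_+$. So $\ell=\liminf x\ge x_+$.

If $\ell<1$, then $\limsup m\le\Phi(\ell)<N(\ell)$. At late times $\dot x$ is then bounded below by a positive constant near $\ell$. This contradicts the definition of $\ell$. ∎

From here to the end of Sec. V C, consider a solution for which $x$ does *not* tend to $1$.

If $\limsup p>r>x_+$, the equation $t\dot p=x-p$ gives arbitrarily late times with both $p\ge r$ and $x\ge r$. Lemma 1 excludes this. Hence $\limsup p\le x_+$, and $m\ge\Phi(x_+)>0$ on $\Omega$.

Whenever $x\le x_2<x_D$,
$$\dot v\le-k_1(x_D-x_2)\,v(m-v)+O(1/t). \tag{10}$$
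So a small value of $v$ at a late time stays small for as long as $x\le x_2$.

**Lemma 2.** *The set $\Omega$ contains neither*

*(a) a point with $v=0$, $x>x_-$ and $M(x)<m\le m_-$, nor*

*(b) a fixed point with $v=0$ and $x<x^*$.*

*Proof.* We read $M(1)=-\infty$. In case (a), the frozen orbit tends to $x=1$ with $m<m_+$, and Lemma 1 gives a contradiction.

For (b), suppose $z(s_n)\to(x_0,M(x_0),0)$ with $x_0<x^*$ and $s_n\to\infty$. Fix $\max\{x_0,x_-\}<x_1<x_2<x^*$.

Suppose that $x<x_2$ forever after some large $s_n$. Then $v\to0$ by Eq. (10). A point of $\Omega$ with $x=\bar x:=\limsup x$ has $\dot x=0$, so $m=M(\bar x)$. But it also has $p\le\bar x$, so $m\ge\Phi(\bar x)>M(\bar x)$. This is a contradiction.

So there are first times $t_n'<t_n$ after $s_n$ at which $x=x_1$ and $x=x_2$, respectively. By Eq. (10), $v\to0$ uniformly on $[s_n,t_n]$. At $t_n'$ we have $\dot x\ge0$, so $m\ge M(x_1)$. Up to time $t_n$ we have $p\le\max\{p(t_n'),x_2\}$. Any limit point $(x_2,m,0)$ of $z(t_n)$ thus has
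$$m\ge\min\{M(x_1),\Phi(x_2)\}>M(x_2).$$

If this $m$ exceeded $m_-$, then $t_n-s_n\to\infty$, because $\dot m=O(1/t)$. The frozen orbit through the limit point would have $0\le x\le x_2$ for all negative times. It would also have $\dot x\ge a(1-x_2)^2(m-m_-)>0$ at those times, which is impossible. Hence $m\le m_-$, contradicting (a). ∎

### C. Exclusion of cycles of collapse and recovery

Sober cooperators might become exponentially rare, allowing long periods of defection. Convergence to the frozen system does not rule this out, so we need a logarithmic estimate.

For a set $J$ of tolerances, write $C_J=\int_Jc\,d\nu$ and $D_J=\nu(J)-C_J$. Let $J_0=[(1+x_+)/2,1]$. On this set $\beta\to1$ uniformly. Put $y=k_1^{-1}\log C_{J_0}\le0$.

**Lemma 3.** *Uniformly for $s\le t$,*
$$y(t)-y(s)\ge\int_s^tv\,(x_D-x)\,d\tau-o(t).$$

*Proof.* Write $H=A(1,1)=k_1(x_D-x)$. If $\beta=1-o(1)$ uniformly on $J$, then Eqs. (2) and (4) give
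$$\frac{d}{dt}\log C_J\ge D_JH_+-vH_--o(1). \tag{11}$$
Fix $\eta>0$ and a window length $\Theta$. On a late window $[s,s+\Theta]$, take $J=[p(s)+s^{-1/2},1]\supset J_0$. This set is uniformly sober throughout the window, and $D_J=v+o(1)$. So $\log C_J$ grows at rate at least $vH-o(1)$.

Let $s'$ be the last time in $[s,s+\Theta-1]$ with $H\ge\eta$. Since $\dot x$ is bounded, $H\ge\eta/2$ on $[s',s'+\tau]$ for some $\tau=\tau(\eta)\in(0,1]$. On this interval,
$$\dot C_{J_0}\ge\tfrac14\eta\,\nu(J_0)\,C_J-LC_{J_0},\qquad C_J\ge e^{-L}C_J(s').$$
Hence $\log C_{J_0}(s'+\tau)\ge\log C_J(s')-K_\eta$, where $K_\eta$ does not depend on $\Theta$.

At times when $H<\eta$, Eq. (11) for $J_0$ gives a growth rate of at least $vH-\eta-o(1)$. We use this after $s'+\tau$, or throughout the window if $s'$ does not exist. On the remaining pieces, of total length at most $2$, we use $\dot y\ge-L$. Since $C_J(s)\ge C_{J_0}(s)$, we obtain
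$$k_1[y(s+\Theta)-y(s)]\ge\int_s^{s+\Theta}vH-\eta\Theta-K_\eta'-o(1).$$
Choose $\Theta>K_\eta'/\eta$ and sum over consecutive windows. Initial and leftover pieces cost $O(1)$. As $\eta$ is arbitrary, the lemma follows. ∎

Let $\Psi(p)=\int_p^1\Phi$, a convex and strictly decreasing function. Let $\xi(r)$ be the minimum of $x_D$ and the $x$-coordinates of those fixed points in $\Omega$ with $v=0$ and $p\ge r$. Consider
$$\Gamma=m(x-p)+v(x_D-x)=m(x_D-p)-u(x_D-x).$$
There are three kinds of ergodic measures on $\Omega\cap\{p\ge r\}$, and $m$ and $p$ are constant on each.

1. If $v=0$, the flow is one-dimensional. The measure sits on a fixed point, and $\Gamma\ge m(\xi(r)-p)$.
2. If $u=0$, then $\Gamma=m(x_D-p)$.
3. If $u,v>0$, then $\frac{d}{dt}\log v=-k_1u(x_D-x)$ has mean zero, by recurrence and the ergodic theorem. So $\Gamma$ has mean $m(x_D-p)$.

In every case the mean of $\Psi(p)-\Gamma$ is at most $\Psi(p)-\Phi(p)(\xi(r)-p)$. By convexity, this is at most $\Psi(\xi(r))$.

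Along the true solution, $\frac{d}{dt}[t\Psi(p)]=\Psi(p)-\Phi(p)(x-p)$. We combine this with the averaging fact of Sec. III B, Lemma 3 and $y\le0$. Whenever $p\ge r$ on $[s,t]$, we get
$$t\Psi(p(t))\le s\Psi(p(s))-y(s)+(t-s)\Psi(\xi(r))+o(t). \tag{12}$$

**Lemma 4.** *Fix a small $\delta>0$, and let $\sigma$ be small enough. A solution for which $x\not\to1$ satisfies one of the following:*

*(A) $z(t)\to z^*=(x^*,M(x^*),0)$;*

*(B) $\liminf p\ge x_D$, and eventually $|x-x_H|\le\delta$.*

*Proof.* Equation (12) with $r=0$ and $s$ fixed gives $\liminf p\ge\xi(0)$.

Suppose first that $\xi(0)<x_D$. The corresponding fixed point has $M(\xi(0))=\Phi(p)\le\Phi(\xi(0))$, so $\xi(0)\le x^*$. Lemma 2(b) gives $\xi(0)=x^*$, and thus $z^*\in\Omega$.

We claim that no point of $\Omega$ has $v=0$ and $p=p_0>x^*$. If one did, choose $x^*<r<\min\{p_0,x_D\}$. Any fixed point counted by $\xi(r)$ with $x<x_D$ has $x\ge x^*$ and $M(x)\le\Phi(r)<M(r)$. Since $M$ decreases beyond $x_-$, it follows that $\xi(r)>r$.

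At late times $s$ near the supposed point, $v$ is small, so $y(s)=O(1)$. As long as $p\ge r$, Eq. (12) then gives
$$\Psi(p(t))\le\max\{\Psi(p(s)),\Psi(\xi(r))\}+o(1)<\Psi(r).$$
So $p$ never returns to $r$. This contradicts $z^*\in\Omega$ and proves the claim.

Every point of $\Omega$ with $v=0$ therefore has $m=M(x^*)$. Lemma 2(a) excludes such points with $x>x^*$. If $x<x^*$, the frozen orbit converges to a fixed point excluded by Lemma 2(b). So $z^*$ is the only point of $\Omega$ with $v=0$.

If $z(t)$ did not converge to $z^*$, it would repeatedly approach $z^*$ and then leave a fixed small ball around it. By Eq. (10), the exit points would accumulate at another point with $v=0$. This proves (A).

Suppose instead that $\xi(0)=x_D$. Then $m\le\Phi(x_D)$ on $\Omega$, and this bound is small. By Eq. (3), at late times $\dot x$ is uniformly negative on $[x_D/2,x_H-\delta]$ and uniformly positive on $[x_H+\delta,(1+x_+)/2]$. A late visit below $x_H-\delta$ would contradict $\liminf p\ge x_D$. A late visit above $x_H+\delta$ would give $x\to1$ by Lemma 1. This proves (B). ∎

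### D. Instability of the remaining states

We show that (A) and (B) have probability zero. The argument combines a Lyapunov–Perron estimate with a prevalence argument [14]. Here $L$ is independent of $\sigma$.

The $x$-derivative of the right-hand side of Eq. (3) equals $-a(1-x^*)^2M'(x^*)>0$ at $z^*$. At $(x_H,0,0)$ it equals $k_2x_H(1-x_H)>0$. It therefore exceeds some $2\lambda>0$ near both points. We can choose $\lambda$ and the $\delta$ of Lemma 4 independently of small $\sigma$.

Consider the countable family of closed sets $E$ of initial profiles defined by either of the conditions
$$|z(t)-z^*|\le\rho\ \text{ for all }t\ge t_0,$$
$$|x(t)-x_H|\le\delta\ \text{ and }\ m(t)\le2\Phi(x_D)\ \text{ for all }t\ge t_0,$$
where $t_0$ and $1/\rho$ are positive integers.

Fix a small $\eta>0$, independent of $\sigma$, and take $\sigma$ so small that $2\Phi(x_D)\le\eta$. A profile $f$ of type (A) or (B) belongs to such a set $E$, with $\rho$ as small and $t_0$ as large as we wish.

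Compare its solution with one starting from a nearby profile $\tilde f\in E$. Let $\Delta$ denote differences, put $\theta=\operatorname{logit}\alpha$, and define
$$d=\|\Delta c\|_\infty+\|\Delta\theta\|_\infty,\qquad q=\int\beta|\Delta c|\,d\nu,\qquad [g]=\sup_{t\ge t_0}e^{-\lambda(t-t_0)}|g(t)|.$$
These weighted norms are finite, since $d$ grows at most linearly. We need three estimates.

*First,* Eq. (4), applied to interpolated logits, gives $\int|\Delta\beta|\,d\nu\le\eta d$ for $t\ge t_0$. Equation (3) then gives
$$\Delta\dot x=\Lambda(t)\Delta x+O(q+\eta d),\qquad\Lambda\ge2\lambda.$$
As $\Delta x$ is bounded, integrating backwards from infinity yields
$$[\Delta x]\le L([q]+\eta[d]).$$

*Second,* we have $\Delta\dot\theta=\kappa\Delta x$ and
$$\Delta\dot c=-(U+V)\Delta c+(1-\tilde c)\Delta U-\tilde c\,\Delta V. \tag{13}$$
The kernels in $U$ and $V$ differ by $O(\beta_{\mu'})$ from their values at $\beta_{\mu'}=0$. So $|\Delta U|+|\Delta V|\le L(|\Delta x|+q+\|\Delta\theta\|_\infty)$. Integrating forwards gives
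$$[d]\le L\big(d(t_0)+[\Delta x]+[q]\big).$$

*Third,*
$$[q]\le q(t_0)+L\eta[d].$$
In case (B), this follows from $q\le md\le\eta d$. In case (A), Eq. (13) gives
$$\dot q\le Ld\int\Big[\beta(1-\beta)+\beta(1-\tilde c)+\beta\,\mathbf 1_{\Delta V\ne0}\Big]d\nu .$$
Near $z^*$ we have $A(1,1)>0$. So $V_\mu=0$ whenever $\beta_\mu$ exceeds some fixed $\beta_0<1$, and likewise for the second solution. Both sobriety profiles are within $O(\rho+1/t)$ of the same indicator function in $L^1(\nu)$, and $\tilde v\le\rho$. The integral is therefore $O(\rho+1/t)$. Hence $\dot q\le L\eta d$, which gives the estimate.

For small $\eta$, the three estimates imply $[d]\le Ld(t_0)$, and therefore
$$|\Delta x(t_0)|\le L\big(q(t_0)+\eta\,d(t_0)\big). \tag{14}$$

Choose a continuous function $0\le\phi\le1$, compactly supported in $[0,x^*)$, with $\int\phi\,d\nu>(1-m_-)/2$. In both cases $\liminf p\ge x^*$, so $\int\beta\phi\,d\nu\to0$. If $L\eta<(1-m_-)/4$ and $t_0$ is large, the direction $(\Delta c,\Delta\theta)=(\phi,0)$ strictly violates Eq. (14). So do all nearby directions.

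It remains to pull this direction back to time zero. The vector field is differentiable at every state in which all level sets of $\mu\mapsto\beta_\mu$ are $\nu$-null. Indeed, at such a state, the mass of partners within distance $h$ of the kink $A=0$ tends to zero with $h$, uniformly in $\mu$.

Level sets belonging to two different times are level sets of $\theta_\mu(0)-\kappa\mu t$ for two values of $t$. They meet in at most one point. So the condition holds at all but countably many times. By Gronwall's inequality and dominated convergence, the time-$t_0$ map is differentiable at $f$. Its derivative solves a linear equation with bounded coefficients, and is therefore invertible.

Polynomials are dense in $C([0,1])$. There is thus a pair $g$ of rational polynomials whose image under this derivative strictly violates Eq. (14). Hence $f+\tau g\notin E$ for all small $\tau\ne0$.

For each pair $(E,g)$, the profiles in $E$ with this property form a Borel set. It meets every line parallel to $g$ in a countable set. Conditionally on all but finitely many coefficients, $\zeta$ has a density on a finite-dimensional space containing $g$. By Fubini's theorem, any given profile perturbed by $\zeta$ lands in this Borel set with probability zero. There are countably many pairs $(E,g)$, so part 1 of Theorem 2 follows. ∎

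### E. Threshold and waiting time

For part 2, choose
$$\bar\mu<x_1<x_2<x_-,\qquad M(x_1)<m'<m''<M(x_2).$$
For small $\sigma$, we have $p'':=\Phi^{-1}(m'')<p':=\Phi^{-1}(m')<x_1$.

Start the clock at a large time $t_0$, from a profile satisfying
$$|\operatorname{logit}\alpha_\mu-\kappa t_0(p'-\mu)|<1\ \text{ for all }\mu,\qquad x<x_2,\qquad v<\eta,$$
where $\eta$ is small. These profiles form an open set. It is nonempty: let essentially the sober individuals cooperate, and note that $m'<M(x_2)<x_2$. With $p(t)=(t_0p'+\int_{t_0}^tx)/t$, Eq. (4) holds with constants independent of $t_0$.

Suppose there is a first time at which $x=x_2$ or $p=p''$. Until then,
$$\Phi(x_2)-o(1)\le m\le m''+o(1).$$
Equation (10) keeps $v\le\eta$, and Eq. (8) gives $\dot x<0$ at $x=x_2$. So the event must be $p=p''$.

The last passage of $p$ from $p'$ to $p''$ takes a time of at least $(p'-p'')t_0$. During this passage $m\ge m'-o(1)$, so $\dot x$ is uniformly positive for $x\le x_1$. After a bounded time we have $x\ge x_1>p$, and $p$ increases for the rest of the passage. This is a contradiction. Thus $x<x_2$ forever, which completes the proof of Theorem 2. ∎

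The departure from the mean-field prediction is necessarily slow.

**Proposition.** *Suppose $(x_0,\alpha_0)$ lies in the basin of a linearly stable interior fixed point of Eq. (1) with $\mu=\bar\mu$. For every $\delta>0$ there is $\eta>0$ with the following property. If tolerances are truncated Gaussian with $\sigma<\eta$, and the initial profile is within $\eta$ of the constant profile $(\operatorname{logit}x_0,\operatorname{logit}\alpha_0)$, then $x(t)$ stays within $\delta$ of the mean-field solution for $0\le t\le\eta/\sigma$.*

*Proof.* The logit formula gives $\int|\beta_\mu-\beta_{\bar\mu}|\,d\nu\le L(\eta+\sigma t)$. By Eq. (3), the pair $(x,\alpha_{\bar\mu})$ solves Eq. (1) with error $O(\eta)$ on the stated interval. Gronwall's inequality controls the bounded time needed to approach the fixed point. A quadratic Lyapunov function then keeps both solutions close to it. ∎

## VI. Potential applications

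The drinking story plays no role in the proofs. They concern individuals who accumulate a common signal against slightly different benchmarks. Possible examples are trust built against personal expectations, or private resources with different recovery rates. As in threshold models of collective behavior [15], the distribution of benchmarks matters beyond its mean. Theorem 2 suggests that an apparently stable mixed state in such a system may be a long transient, during which a committed group forms.

## VII. Discussion

Differences in tolerance accumulate linearly in the logit of perception. Consequently, the limits of vanishing diversity and of long time do not commute. Under our assumptions, this carries two effects found in [1] as far as they can go. The unstable regime of the Drunk Prisoner disappears entirely, and the attractiveness of cooperation can rise from nearly zero to one.

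The second result also shows that heterogeneity can destroy a stable interior state. It need not favor cooperation either. The symmetry of Sec. IV A turns Theorem 2 into a result about almost sure full defection in couplings of a Stag Hunt with a Snowdrift game.

The results have limits. Both theorems concern the deterministic infinite population, and their proofs use the presence of tolerances throughout $[0,1]$. A finite population may fixate during a transient. Theorem 2 requires condition (9), which differs from the parameter choice illustrated in [1]. Its first part also uses a small random perturbation, and we have not proved the corresponding statement for exactly constant initial profiles. Finally, we give only a lower bound on the waiting time. Finding its true order, and the population size needed to observe these effects, remains open.
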